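# Smooth Non-Stationary Bandits with Arm-Dependent Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed bandits in which the gap of each arm is a Hölder function of time, with its own exponent and coefficient. When all arms share these parameters, Suk (2024) showed that the minimax dynamic regret can be attained without knowing them. We show that this fails once the arms may differ, and we determine what adaptation costs.

For every list of smoothness parameters we find two rates, each up to logarithmic factors. If the list is known, the regret is governed by the total roughness of all arms except the roughest. If it is unknown, one further term appears: $K$ times the $h$-index of the arms' roughness. A single parameter-free algorithm attains this second rate for all lists at once. No algorithm does better, even if it is told the list up to a relabelling of the arms. For exponents at most $\beta$, the largest ratio between the two rates is of order $K^{\beta/(4\beta+1)}$.

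## 1 Introduction

A multi-armed bandit learner picks one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. When the reward distributions move over time, it is judged by its *dynamic regret*, the shortfall against the best arm of each round.

Suk (2024) studied the case where each arm's gap to the best arm is a $(\beta,\lambda)$-Hölder function of time. There the minimax regret is, up to logarithms,
$$\sqrt{KT}+T^{\frac{\beta+1}{2\beta+1}}\lambda^{\frac1{2\beta+1}}K^{\frac{\beta}{2\beta+1}},\tag{1}$$
and it is attained without knowledge of $\beta$ or $\lambda$. Since one pair $(\beta,\lambda)$ must fit every arm, (1) treats two volatile arms among many stable ones as if all $K$ were volatile. This suggests a question.

> *If each arm has its own smoothness, what is the optimal regret, and is adaptation still free?*

Adaptation is no longer free. Suppose $k$ of the arms are rough enough to become optimal and then suboptimal again within a $1/k$ fraction of the horizon. The environment can then bring forward a new one in each of $k$ periods. A learner who knows which arms are rough searches $k$ arms in each period, while any other learner must search all $K$. The largest such $k$ is an $h$-index in the sense of Hirsch (2005). Our main result is that this search is the *only* cost of adaptation, however the exponents and coefficients vary across arms.

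### 1.1 Further Discussion on Related Works

**Smooth Non-Stationary Bandits.** Lipschitz drift was studied by Slivkins (2014) and Krishnamurthy and Gopalan (2021), exponents $\beta\le1$ by Manegueu et al. (2021), and differentiable rewards by Jia et al. (2023). The closest work is Suk (2024), from which we take the gap model and the idea of applying Rolle's theorem to the zeros of a gap. That model was recently extended to a continuum of arms (arXiv:2612.11488). These works impose a common smoothness on all arms.

**Heterogeneous and Recurring Arms.** Levy et al. (2026) group arms into classes with separate budgets of abrupt changes, whereas a Hölder gap may change in every round. Comparators that move within a small set of arms go back to Bousquet and Warmuth (2002). They were studied under bandit feedback by Zheng et al. (2019) and Azizi et al. (2022). Those bounds depend on the total number of switches and the number of distinct arms, which do not determine our rate (Remark 3).

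**Parameter-Free Tracking.** Random re-exploration at many scales appears in Auer et al. (2019) and Suk and Kpotufe (2022). Zhang (2026) doubles a learning rate when side tests on dyadic intervals show enough advantage over a main learner, and our restart rule follows the same principle. Our weights are those of Prod with several learning rates and sleeping experts (Blum and Mansour, 2007; Gaillard et al., 2014; Daniely et al., 2015).

**Limits of Adaptation.** Unknown smoothness has a price in continuum-armed bandits (Locatelli and Carpentier, 2018) and contextual bandits (Gur et al., 2022). The price found here has a different source, since it remains when the values of all smoothness parameters are known.

### 1.2 Contributions

1. For every list of arm-wise smoothness parameters, we prove lower bounds for learners who do and do not know which arm has which parameters (Theorem 1).
2. We match both bounds up to logarithmic factors, the second without any parameter knowledge (Corollary 4). With two rough arms, this removes the factor $K^{\beta/(2\beta+1)}$ from (1).
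3. We show that the worst-case price of adaptation is of order $K^{\beta/(4\beta+1)}$, and that it disappears once the regret exceeds $K\sqrt T$ (Theorem 5).

| Result | Adaptive? | Dynamic regret |
|---|---|---|
| Suk (2024), upper bound | Yes | $\sqrt{KT}+\Psi_K$ |
| This work, upper and lower bounds | No | $\sqrt{KT}+\Psi_k$ |
| This work, upper and lower bounds | Yes | $\sqrt{KT}+\Psi_k+\min\{\sqrt{kKT},\Psi_K\}$ |

*Table 1: The case of a fixed common exponent $\beta$, where $k\ge2$ arms have coefficient $\lambda$ and the rest have coefficient $0$. Here $\Psi_k\doteq T^{\frac{\beta+1}{2\beta+1}}\lambda^{\frac1{2\beta+1}}k^{\frac\beta{2\beta+1}}$. Logarithms and the cap at $T$ are omitted.*

## 2 Problem Setup

### 2.1 Preliminaries and Notation

Let $2\le K\le T$. The reward vectors $Y_t\in[0,1]^K$ are independent across rounds. Their laws are fixed in advance and have means $\mu_t(a)$. An algorithm $\pi$ plays $\pi_t$ and observes $Y_t(\pi_t)$. The gap of arm $a$ is $\delta_t(a)\doteq\max_b\mu_t(b)-\mu_t(a)$, and the dynamic regret is
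$$R(\pi,T)\doteq\mathbb E\sum_{t=1}^T\delta_t(\pi_t).$$
For a distribution $p$ on arms and a set $I$ of rounds, let $\delta_t(p)\doteq\sum_ap(a)\delta_t(a)$ and $\delta_I(a)\doteq\sum_{t\in I}\delta_t(a)$. The constants $C_i$, and those hidden in $O,\Omega,\asymp$, are universal. In particular they do not depend on the exponents.

### 2.2 Arm-Dependent Smoothness

As in Tsybakov (2009), for $\beta>0$, $\lambda\ge0$ and $r=\lceil\beta\rceil$, a function $f:[0,1]\to\mathbb R$ is $(\beta,\lambda)$-Hölder if it has $r-1$ derivatives and
$$|f^{(r-1)}(x)-f^{(r-1)}(y)|\le\lambda|x-y|^{\beta-r+1}\quad\text{for all }x,y.$$

**Definition 1 (Profiles).** A *profile* is a list $\mathsf P=(\beta_a,\lambda_a)_{a\in[K]}$. An environment lies in $\Sigma(\mathsf P)$ if, for each arm $a$, there is a $(\beta_a,\lambda_a)$-Hölder function $f_a$ with $\delta_t(a)=f_a(t/T)$ for all $t$. The class $\overline\Sigma(\mathsf P)$ is the union of $\Sigma(\mathsf P')$ over all permutations $\mathsf P'$ of $\mathsf P$. We write $\bar\beta\doteq\max_a\beta_a$.

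Constant profiles give the model of Suk (2024). As in that model, the optimal mean may move arbitrarily.

**Definition 2 (Roughness).** The *roughness* of arm $a$ at resolution $\epsilon>0$ is
$$m_a(\epsilon)\doteq\max\Big\{1,\ \frac{(\lambda_a/\epsilon)^{1/\beta_a}}{\lceil\beta_a\rceil}\Big\}.$$
Sort these values as $m_{(1)}\ge\dots\ge m_{(K)}$, and define
$$W(\epsilon)\doteq\sum_{k=2}^Km_{(k)}(\epsilon),\qquad H(\epsilon)\doteq\max\{k:m_{(k)}(\epsilon)\ge k\}.$$

Informally, $m_a(\epsilon)$ is the number of bumps of height $\epsilon$ that the gap of arm $a$ can hold. The roughest arm is left out of $W$ because it cannot stop being optimal unless another gap is zero.

**Definition 3 (Oracle and Adaptive Rates).** Let
$$\epsilon_{\rm orc}\doteq\max\{\epsilon\in(0,1]:\epsilon^2T\le W(\epsilon)\},$$
$$\epsilon_{\rm ada}\doteq\max\{\epsilon\in(0,1]:\epsilon^2T\le W(\epsilon)+KH(\epsilon)\}.$$

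The maxima exist because $W$ and $H$ are non-increasing, left-continuous and at least $1$.

The largest solution for a sum of two such functions is within a factor $\sqrt2$ of the larger of their separate solutions. This gives closed forms for a common exponent $\beta$ and coefficients $\lambda_1\ge\dots\ge\lambda_K$. Up to the cap at $T$,
$$T\epsilon_{\rm orc}\asymp\sqrt{KT}+T^{\frac{\beta+1}{2\beta+1}}\Big(\frac1{\lceil\beta\rceil}\sum_{k\ge2}\lambda_k^{1/\beta}\Big)^{\frac\beta{2\beta+1}},\tag{2}$$
$$T\epsilon_{\rm ada}\asymp T\epsilon_{\rm orc}+\max_{k\ge2}\ \min\Big\{\sqrt{kKT},\ \frac{T\lambda_k}{(\lceil\beta\rceil k)^\beta}\Big\}.\tag{3}$$

## 3 Dynamic Regret Lower Bounds

**Theorem 1 (Proof in Appendix A).** For every profile $\mathsf P$ and every algorithm $\pi$, which may depend on $\mathsf P$,
$$\sup_{\Sigma(\mathsf P)}R(\pi,T)\ge\frac{C_1T\epsilon_{\rm orc}}{\sqrt{\log K}},\qquad\sup_{\overline\Sigma(\mathsf P)}R(\pi,T)\ge\frac{C_1T\epsilon_{\rm ada}}{\sqrt{\log K}}.$$

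Permuting a profile does not change $\epsilon_{\rm orc}$. So whenever $\epsilon_{\rm ada}\gg\epsilon_{\rm orc}\sqrt{\log K}$, no algorithm attains the oracle rate on all permutations of $\mathsf P$.

**Remark 1.** The hard environments have a constant optimal mean. Theorem 1 therefore also holds when the smoothness is imposed on the rewards. Our matching upper bounds are for the gap model only.

## 4 Dynamic Regret Upper Bounds

We pass through a bound that does not involve smoothness. A *comparator* is a sequence of arms $u=(u_1,\dots,u_T)$. A *run* is a maximal interval on which $u$ is constant, and $L_a$ is the number of runs of arm $a$. Given a prior $\nu$ on $[K]$ with $\nu_{\min}\doteq\min_a\nu_a>0$, let
$$D\doteq\sum_{t=1}^T\delta_t(u_t),\qquad A\doteq\sum_{a=1}^K\sqrt{L_aT},\qquad V\doteq\frac1{\nu_{\min}}+\sum_{a:L_a>0}\frac1{\nu_a}.$$

**Theorem 2 (Proof in Appendix C).** In every environment, the algorithm SCOUT of Section 5 with prior $\nu$ satisfies, for every comparator,
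$$R(\pi,T)\le C_2\log^9(T)\,\big(D+A+\sqrt{VT}\big).$$

Thus each arm pays for its own runs, and its prior weight enters only once. We have not optimized the logarithmic factor, which is larger than that of Suk (2024). The next result says that smoothness supplies a comparator for which all three terms are small.

**Theorem 3 (Proof in Appendix B).** Fix an environment in $\Sigma(\mathsf P)$ and $\epsilon>0$, and let $a_0$ maximize $m_a(\epsilon)$. There is a comparator that uses at most $26H(\epsilon)$ distinct arms and satisfies
$$D\le\epsilon T+12\bar\beta\,W(\epsilon),\qquad A\le8\sqrt{T\,W(\epsilon)},\qquad\sum_{a\ne a_0:\,L_a>0}\frac1{m_a(\epsilon)}\le12.$$

**Corollary 4.** With the uniform prior, SCOUT satisfies
$$R(\pi,T)\le C_3\log^9(T)\,(1+\bar\beta\epsilon_{\rm ada})\,T\epsilon_{\rm ada}$$
on $\overline\Sigma(\mathsf P)$, simultaneously for all profiles $\mathsf P$. With a prior chosen from $\mathsf P$, it satisfies the same bound on $\Sigma(\mathsf P)$ with $\epsilon_{\rm orc}$ in place of $\epsilon_{\rm ada}$.

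*Proof.* Let $\epsilon=2\epsilon_{\rm ada}$. The claim is trivial if $\epsilon>1$, and otherwise $W(\epsilon)+KH(\epsilon)<\epsilon^2T$. Under the uniform prior, the comparator of Theorem 3 has $V\le27KH(\epsilon)$. Theorem 2 gives the first claim.

For the second claim, let $\epsilon=2\epsilon_{\rm orc}$, so that we may assume $W\doteq W(\epsilon)<\epsilon^2T$. Take $\nu_{a_0}=1/2$ and $\nu_a=m_a(\epsilon)/(2W)$ for $a\ne a_0$. Then $V\le2W+2+24W\le28W$, and Theorem 2 applies again. ∎

**Remark 2 (Dependence on the Exponent).** The factor $1+\bar\beta\epsilon_{\rm ada}$ is at most $1+\bar\beta$, and at most $2$ when $\bar\beta\le1/\epsilon_{\rm ada}$. Some such factor is necessary, because polynomial interpolation puts every environment in the class once all $\beta_a\ge T$.

Suk (2024) asks whether the factor $\sqrt{\beta+1}$ in the upper bound for (1) can be tightened. In the range $\beta\le1/\epsilon_{\rm ada}$, Theorem 1, Corollary 4 and (2) answer this up to logarithms. The first term of (1) needs no such factor, and the correct factor on the second is $\lceil\beta\rceil^{-\beta/(2\beta+1)}$.

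**Remark 3 (Switch Totals Do Not Suffice).** Let $T\ge K^3$. At $\epsilon=K/\sqrt T$, let two arms have roughness $K^2$ and the others have roughness $K$. Then $T\epsilon_{\rm ada}\asymp K\sqrt T$. Yet this class allows order $K^2$ switches among order $K$ distinct best arms. A guarantee that depends only on those two counts cannot beat $K^{3/2}\sqrt T$, by Lemma 6(ii) below.

## 5 More Details About SCOUT

The algorithm keeps a *main distribution* $p_t$ and tests a small random set of arms against it. It works in episodes, each with an exploration budget $\alpha$ per round. Let
$$\Lambda\doteq\lceil10\ln T\rceil,\qquad\kappa\doteq2\cdot10^4\Lambda^3,\qquad g(\ell)\doteq256\Lambda^3\alpha\ell+8\Lambda^2\sqrt\ell.$$

**Scouts.** A *scale* is a pair $(\ell,G)$ of numbers in $\{1,2,4,\dots\}$ with $g(\ell)\le G\le\ell\le T$. In an episode starting at $t_0$, its *blocks* are the sets $[t_0+j\ell,\,t_0+(j+1)\ell)\cap[T]$ for $j\ge0$. Its parameters are
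$$\gamma\doteq\frac{32\Lambda\ell}{G^2},\qquad\eta\doteq\frac{2\Lambda}G,\qquad N\doteq\frac{\kappa\alpha T}G.$$
A *scout* of this scale looks for arms that beat $p_t$ by about $G$ on a block. It keeps a count $s_a$ of the blocks won by each arm $a$, and it tests past winners more often. This is how the rough arms are learned.

**Voters and Auditors.** Every scale has two scouts. The *voter* may promote the arms it finds into $p_t$. The *auditor* never does, so the mistakes it is looking for do not depend on its own random choices. Voters keep the regret small once $\alpha$ is large enough, and auditors end the episode in time when $\alpha$ is too small. There are at most $2(1+\log_2T)^2\le\Lambda^2$ scouts.

**Algorithm 1: SCOUT** (input: $T$ and a prior $\nu$)

Start with $\alpha=(T\nu_{\min})^{-1/2}$. Each episode begins with fresh scouts, whose counts $s_a$ are zero. In round $t$:

1. **Draw.** Each scout whose block begins draws every arm $a$ independently with probability
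$$q_a\doteq\min\Big\{1,\ \alpha G\nu_a+\frac{s_aG^2}{\kappa T}\Big\}.$$
If at most $4\alpha G+\Lambda$ arms are drawn, the scout opens a *trial* $i$ for each, with arm $a_i$, score $S_i=0$ and weight $w_i=1$. Otherwise it opens none. A trial inherits the parameters of its scale.
2. **Mix.** Let $p_t$ be the mixture of the arms of the open promoted trials, with probabilities proportional to $\eta_iw_i$. If there are no such trials, $p_t$ is uniform.
3. **Play.** Select at most one scout, each with probability $\Lambda^{-2}$. That scout selects at most one of its open trials, each with probability $\gamma\Lambda^2$. If no trial is selected, play from $p_t$. If trial $i$ is selected, draw a fair sign $\xi$. Play $a_i$ if $\xi=1$, and play from $p_t$ otherwise.
4. **Score.** If trial $i$ was selected, add $\hat z\doteq2\xi Y_t(\pi_t)/\gamma$ to $S_i$. If $i$ was already promoted, multiply $w_i$ by $1+\eta\hat z$. Then:
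   - if $S_i<-4G$, close the trial;
   - if $S_i\ge2G$, the scout *flags* its current block;
   - if $S_i\ge7G$ and the scout is a voter, *promote* the trial.
5. **Reward.** Each scout whose block ends closes all its trials. If the block was flagged, it first adds one to $s_a$ for the arm of its highest-scoring open trial, if there is one.
6. **Restart.** If some scout has flagged at least $N$ blocks, double $\alpha$ and begin a new episode.

Step 3 is well defined, because $G\ge g(\ell)$ gives $(4\alpha G+\Lambda)\gamma\Lambda^2\le1$.

## 6 The Price of Adaptation

For a constant profile we have $KH\le2W$, so $\epsilon_{\rm ada}\le\sqrt3\,\epsilon_{\rm orc}$. This is why the $h$-index does not appear in (1). In general the two rates can be polynomially far apart.

**Theorem 5 (Proof in Appendix D).**

1. Every profile has $T\epsilon_{\rm ada}\le\sqrt2\max\{T\epsilon_{\rm orc},K\sqrt T\}$.
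2. Every profile with $\bar\beta\le\beta$ has $\epsilon_{\rm ada}/\epsilon_{\rm orc}\le3K^{\beta/(4\beta+1)}$.
3. If $T\ge K^2$, some profile with all exponents equal to $\beta$ has $\epsilon_{\rm ada}/\epsilon_{\rm orc}\ge\frac13K^{\beta/(4\beta+1)}$.

For Lipschitz gaps the price is thus $K^{1/5}$. Its exponent increases to $1/4$ as the smoothness grows.

## A Proof of the Lower Bounds (Theorem 1)

**Overview of Argument.** We cut time into $M$ periods and draw a best arm for each. Consecutive best arms overlap, so the optimal mean stays constant and unused arms have constant gaps. The two bounds differ only in the set from which the best arms are drawn. The smoothing by box convolutions is classical (Hörmander, 1983, §1.3), and the testing argument is that of Auer et al. (2002).

**Construction.** Fix $\mathcal A\subseteq[K]$ of size $k\ge2$, an integer $1\le M\le T/2$, and $0<\Delta\le1/4$. Let $\mathbf a=(a_1,\dots,a_M)\in\mathcal A^M$. Each arm occurring in $\mathbf a$ is given an exponent, which may depend on $\mathbf a$ only up to and including that arm's first occurrence.

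Consider such an arm $a$ with exponent $\beta$, and put $r=\lceil\beta\rceil$ and $v=1/(4Mr)$. Let $F_a$ be the union of the periods $[(j-1)/M,j/M]$ with $a_j=a$. Define $\varphi_a$ by convolving the indicator of the $1/(8M)$-neighbourhood of $F_a$ in $\mathbb R$ with $r$ copies of the uniform density on $[-v/2,v/2]$.

Then $0\le\varphi_a\le1$. Also $\varphi_a=1$ on $F_a$, and $\varphi_a=0$ at distance at least $1/(4M)$ from $F_a$. For arms not occurring in $\mathbf a$, let $\varphi_a=0$. Rewards are independent Bernoulli variables with means $\frac12+\Delta\varphi_a(t/T)$.

**Lemma 6.**

(i) Arms not occurring in $\mathbf a$ have constant gaps, and so do all arms if $M=1$. An occurring arm with exponent $\beta$ has a $(\beta,\Delta(8M\lceil\beta\rceil)^\beta)$-Hölder gap.

(ii) If $\Delta\le\frac1{10}\sqrt{kM/T}$, every algorithm has regret at least $\Delta T/16$ for some $\mathbf a$.

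*Proof.* (i) The optimal mean is always $\frac12+\Delta$, so the gap function of $a$ is $\Delta(1-\varphi_a)$. This gives the first sentence.

Differentiating a box convolution produces a difference quotient of step $v$. Hence $\|(\varphi_a-\frac12)^{(i)}\|_\infty\le\frac12(2/v)^i$ for $0\le i\le r$, where the last derivative exists almost everywhere. Therefore
$$|\varphi_a^{(r-1)}(x)-\varphi_a^{(r-1)}(y)|\le(2/v)^{r-1}\min\{1,|x-y|/v\}\le(2/v)^\beta|x-y|^{\beta-r+1}.$$

(ii) Draw $\mathbf a$ uniformly and condition on $a_1,\dots,a_{j-1}$. Consider the history up to normalized time $(j-\frac14)/M$. Let $P_a$ be its law when $a_j=a$, which does not depend on later entries. Let $P_0$ be its law when the construction uses only the first $j-1$ periods.

The means under $P_a$ and $P_0$ differ only for arm $a$, by at most $\Delta$. They differ only when $t/T>(j-\frac54)/M$, which leaves at most $2T/M$ rounds. All means lie in $[\frac12,\frac34]$, so each such pull contributes at most $6\Delta^2$ to the relative entropy. The chain rule gives $\sum_{a\in\mathcal A}\mathrm{KL}(P_0,P_a)\le12\Delta^2T/M$.

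For $t/T\in[(j-\frac34)/M,(j-\frac14)/M]$, Pinsker's and Jensen's inequalities now give
$$\frac1k\sum_{a\in\mathcal A}P_a(\pi_t=a)\le\frac1k+\sqrt{\frac{6\Delta^2T}{kM}}\le\frac34.$$
There are at least $T/(4M)$ such rounds, and in each of them every arm other than $a_j$ has gap $\Delta$. Summing over $j$ proves the claim. ∎

By (i), if $\Delta\le\epsilon$, an occurring arm can be given any pair $(\beta,\lambda)$ whose roughness at $\epsilon$ is at least $8M$. In both cases below, $\epsilon\le1$ and we take $\Delta=\frac1{10}\min\{\epsilon,\sqrt{kM/T}\}$.

**The Case $W(\epsilon)\ge\epsilon^2T/2$.** Since $\sum_{k=2}^K1/k\le\ln K$, some $k\ge2$ has $km_{(k)}\ge W(\epsilon)/\ln K$. Let $\mathcal A$ consist of the $k$ roughest arms, with their own exponents. Take
$$M=\max\{1,\lfloor\min(m_{(k)},T)/8\rfloor\}\ge\min(m_{(k)},T)/16.$$
All the resulting environments lie in $\Sigma(\mathsf P)$, and Lemma 6 gives regret $\Omega(\epsilon T/\sqrt{\log K})$.

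**The Case $KH(\epsilon)\ge\epsilon^2T/2$.** Let $\mathcal A=[K]$ and $M=\max\{1,\lfloor H(\epsilon)/8\rfloor\}$. Give the $i$-th distinct arm appearing in $\mathbf a$ the $i$-th roughest pair of $\mathsf P$. At most $H(\epsilon)$ pairs are used in this way, and each has roughness at least $H(\epsilon)$. Give the remaining pairs to the other arms, whose gaps are constant. All the resulting environments lie in $\overline\Sigma(\mathsf P)$, and Lemma 6 gives regret $\Omega(\epsilon T)$.

The first case holds at $\epsilon_{\rm orc}$, and at least one of the two holds at $\epsilon_{\rm ada}$. ∎

## B Construction of the Comparator (Theorem 3)

**Overview of Argument.** An arm that is optimal often enough in a short cell is nearly optimal on the whole cell. We choose disjoint cells of this kind, and the bounds follow because their lengths sum to at most one. The argument $\epsilon$ is suppressed below.

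**Full Cells.** For $a\ne a_0$, let $M_a$ be the power of two in $[6m_a,12m_a)$. Cut $(0,1]$ into the cells $((j-1)/M_a,j/M_a]$. Call such a cell *full* for $a$ if it contains at least $r=\lceil\beta_a\rceil$ points $t/T$ with $\delta_t(a)=0$.

By Rolle's theorem, $f_a^{(r-1)}$ vanishes somewhere in a full cell. Hence $|f_a^{(r-1)}|\le\lambda_aM_a^{-(\beta_a-r+1)}$ on that cell. The remainder formula for interpolation at $r-1$ of the zeros then gives, throughout the cell,
$$|f_a|\le\frac{\lambda_aM_a^{-\beta_a}}{(r-1)!}\le\epsilon\,\frac{(r/6)^{\beta_a}}{(r-1)!}\le\epsilon.$$
The last step is immediate for $r\le6$. For larger $r$ it follows from $(r/6)^r\le2^{-r}r!\le(r-1)!$.

**The Comparator.** All cells are dyadic, so the full cells that are maximal under inclusion are disjoint. Assign each of them to one arm for which it is full. Let $u_t$ be that arm if $t/T$ lies in such a cell, and let $u_t=a_0$ otherwise.

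If $t/T$ lies in no full cell and $a_0$ is suboptimal at $t$, then some $a\ne a_0$ is optimal at $t$ in a cell that is not full for it. There are at most $\sum_{a\ne a_0}(\lceil\beta_a\rceil-1)M_a\le12\bar\beta W$ such rounds. This proves the bound on $D$.

**Counting Runs and Arms.** Let $c_a\ge L_a$ be the number of cells assigned to $a\ne a_0$. Disjointness gives
$$\sum_{a\ne a_0}c_a/M_a\le1.\tag{4}$$
By Cauchy–Schwarz, $\sum_{a\ne a_0}\sqrt{c_a}\le(\sum_{a\ne a_0}M_a)^{1/2}\le\sqrt{12W}$. Also
$$L_{a_0}\le1+\sum_{a\ne a_0}c_a\le1+\max_{a\ne a_0}M_a\le13W.$$
Thus $A\le8\sqrt{TW}$.

Next, (4) gives $\sum_{a\ne a_0:L_a>0}1/m_a\le12$. So at most $12(H+1)$ of these arms have $m_a<H+1$. By the definition of $H$, at most $H$ arms have $m_a\ge H+1$. Counting $a_0$ as well, the comparator uses at most $13H+13\le26H$ arms. ∎

## C Regret Analysis of SCOUT (Theorem 2)

**Overview of Argument.** We first show that trials are cheap and accurate. The main step, Lemma 10, bounds how often a scout fails to draw a good arm when one is needed. Applied to voters, it shows that a large enough budget is not doubled. Applied to auditors, it bounds the regret of the earlier episodes.

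Fix the comparator and put
$$\Gamma\doteq D+\Lambda^{3/2}A+\sqrt{VT}.$$
We may assume $\Gamma\le T$. Until the last paragraph we study one episode, conditionally on the history before its first round $t_0$. Its budget satisfies $\alpha^2T\nu_{\min}\ge1$.

Let $X$ be the sum of $\delta_t(p_t)$ over the episode. For a block $I$, let $X_I(t)$ be the part of this sum coming from rounds of $I$ up to $t$, and let $X_I$ be its final value. Set $X_I=0$ if the episode does not reach $I$.

### C.1 Cost and Accuracy of Trials

Whenever a scout draws, $\sum_as_a<N$. Hence
$$\sum_aq_a\le2\alpha G.\tag{5}$$
For an open trial $i$, let $\hat z_{t,i}$ be the increment of its score in round $t$, which is zero if it is not selected. Given everything before Step 3 of that round, it has mean
$$z_{t,i}\doteq\delta_t(p_t)-\delta_t(a_i)$$
and second moment at most $4/\gamma$. Moreover $\eta|\hat z_{t,i}|\le1/8$ and $4\eta^2\ell/\gamma=\Lambda/2$.

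**Lemma 7.** The expected regret of the episode is at most $\mathbb EX+320\Lambda^3\alpha T$.

*Proof.* The conditional regret in round $t$ is $\delta_t(p_t)-\sum_{i\text{ open}}\gamma_iz_{t,i}/2$. So the expected regret of the episode is $\mathbb EX-\mathbb E\sum_i\gamma_iS_i/2$, where $S_i$ denotes the final score. Every final score is at least $-4G-2/\gamma\ge-5G$.

By (5), a scout opens at most $4\alpha GT/\ell$ trials in expectation. It therefore contributes at most $10\gamma\alpha G^2T/\ell=320\Lambda\alpha T$. ∎

**Lemma 8.** With probability $1-O(1/T)$, the following event $\mathcal G$ holds.

- Every drawn arm receives a trial.
- The score of each trial stays within $G$ of the sum of $z_{t,i}$ over the rounds in which it has been open.
- For each promoted trial, the sum of $z_{t,i}$ over its open rounds after promotion is at most $2G$.

*Proof.* There are at most $\Lambda^2T^2$ triples (scout, block, arm), and $e^{-\Lambda}\le T^{-10}$. By (5) and a Chernoff bound, a scout draws more than $4\alpha G+\Lambda$ arms on a given block with probability at most $e^{-\Lambda}$.

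Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes
$$\exp\sum_t\big(\pm\eta(\hat z_{t,i}-z_{t,i})-4\eta^2/\gamma\big)$$
are supermartingales. By Ville's inequality, the error in a score ever exceeds $3\Lambda/(2\eta)=3G/4$ with probability at most $2e^{-\Lambda}$.

For the last claim, give every triple weight $1$ initially, and freeze its weight unless it is an open promoted trial. By the definition of $p_t$, the sum of $\eta_iw_iz_{t,i}$ over open promoted trials is zero. So the total weight is a nonnegative martingale. It stays below $e^\Lambda$ except with probability $\Lambda^2T^2e^{-\Lambda}$.

Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the process
$$w_i^{-1}\exp\sum_t\big(\eta z_{t,i}-8\eta^2/\gamma\big),$$
summed over the open rounds after promotion, is a supermartingale. It stays below $e^\Lambda$ except with probability $e^{-\Lambda}$. The two bounds give $\sum_tz_{t,i}\le3\Lambda/\eta\le2G$. A union bound finishes the proof. ∎

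For a scout of scale $(\ell,G)$, call an arm $b$ *good* on a block $I$ if $\delta_I(b)\le3G$.

**Fact 9.** On $\mathcal G$, the following hold for every scout and every block $I$ that the episode reaches.

(a) If $I$ is flagged, then $X_I\ge G$. A promotion in round $t$ requires $X_I(t)\ge6G$.

(b) If a good arm is drawn and $X_I\ge6G$, then $I$ is flagged.

(c) Suppose $\delta_I(a)\le G$, arm $a$ is the only good arm drawn, and $I$ is flagged and completed. Then $s_a$ increases.

(d) If a voter draws a good arm, then $X_I\le17G$.

*Proof.* Every score is at most $X_I(t)+G$, which gives (a). The score of a good arm is at least $X_I(t)-4G$. So its trial is never closed early, and (b) follows.

In (c), the final score of $a$ is at least $X_I-2G$, while every other open trial scores strictly less.

In (d), the good arm is promoted by the first round in which $X_I(t)\ge11G$, so $X_I(t)\le12G$ up to its promotion. The rest of the block adds at most $2G+3G$, by Lemma 8 and the definition of a good arm. ∎

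### C.2 Bounding the Number of Misses

Split each run of the comparator within $[t_0,T]$ into full-length dyadic blocks aligned at $t_0$, using at most two of each length. Call these the *comparator blocks*, and let $a_I$ be the comparator's arm on $I$. Such a block is *relevant* to the scale $(\ell,G)$ if $|I|=\ell$ and $\delta_I(a_I)\le G$. At each scale, arm $a$ has at most $2L_a$ relevant blocks.

Fix a scout. Realize its draws by independent uniform variables $U_{I,b}$, so that $b$ is drawn on $I$ exactly when $U_{I,b}\le q_b$. Let $\omega$ collect all the other randomness: the reward table, the other scouts' uniform variables, and the random seeds for Step 3.

A round in which this scout is selected changes no other scout's scores or weights. So, for fixed $\omega$, **the scout affects $p_t$ and the other scouts only by promoting a trial or by ending the episode.**

Call a block $I$ reached by the episode *heavy* if $X_I\ge6G$ would hold had this scout opened no trials on $I$. Heaviness is determined by $\omega$ and the scout's earlier draws. On $\mathcal G$ it has two properties.

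(e) *If $X_I\ge6G$, then $I$ is heavy.* By (a), the scout promotes nothing before the end of the first round in which $X_I(t)\ge6G$. The actual and modified runs therefore have the same $p_t$ through that round, and the modified episode does not end sooner.

(f) *If $I$ is heavy and a good arm is drawn, then $I$ is flagged.* Otherwise the scout neither promotes a trial nor ends the episode during $I$. The two runs then have the same $X_I$, which contradicts (b).

A *miss* of arm $a$ is a relevant heavy block with $a_I=a$ on which no good arm is drawn. Put
$$Q\doteq\Lambda^2\kappa T/G^2,\qquad x_a\doteq\alpha G\nu_a.$$

**Lemma 10.** There are random variables $\zeta_1,\dots,\zeta_K$ that are independent given $\omega$, with
$$\mathbb P(\zeta_a\ge j\mid\omega)=(1-x_a)_+^j\quad\text{for integers }j\ge1,$$
and with the following property. On $\mathcal G$, outside an event of probability $O(T^{-7})$, every arm $a$ has $\zeta_a\le\Lambda/x_a$ and at most $\zeta_a+Q$ misses.

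*Proof.* Fix $\omega$ and reveal the variables $U_{I,b}$ block by block, revealing $U_{I,a_I}$ last in each relevant block. Call a relevant block *pivotal* if it is heavy and no good arm other than $a_I$ is drawn. This is decided before $U_{I,a_I}$ is revealed.

Form an array whose row $a$ lists $U_{I,a}$ for the successive pivotal blocks with $a_I=a$. Extend each row by independent uniform variables. Each entry is a fresh uniform variable whose position is chosen before it is seen. So the entries are independent and uniform given $\omega$.

Let $\zeta_a$ be the number of initial entries of row $a$ that exceed $x_a$. It has the stated law, and $\mathbb P(\zeta_a>\Lambda/x_a)\le e^{-\Lambda}$.

The misses of $a$ are exactly its pivotal blocks on which it is not drawn. Call its other pivotal blocks *hits*. At most $\zeta_a$ misses precede the first hit.

By (f) and (c), each completed hit increases $s_a$. So the misses that follow the $j$-th hit and precede any later hit correspond to consecutive entries, all exceeding $y_j\doteq jG^2/(\kappa T)$. Any given $\lfloor\Lambda/y_j\rfloor+1$ entries all exceed $y_j$ with probability at most $e^{-\Lambda}$.

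Take a union bound over the row, the starting position and $j$, each of which has at most $T$ values. Outside the resulting event, the number of misses after the first hit is at most $\sum_{j\le T}\Lambda/y_j\le Q$. ∎

The term $Q$ is where each arm pays for its own runs. Bounding a minimum by a geometric mean gives
$$G\sum_a\min\{2L_a,Q\}\le\sum_a\sqrt{2L_aQG^2}=\Lambda\sqrt{2\kappa}\,A\le200\Lambda\Gamma.\tag{6}$$

### C.3 Bounding the Regret of an Episode

We work on the events of Lemmas 8 and 10 for all scouts, which together have probability $1-O(1/T)$. Let $n_{\ell,G}$ be the number of blocks relevant to $(\ell,G)$ with $X_I>17G$.

For a comparator block $I$, let $G_I$ be the least power of two that is at least $\max\{g(|I|),\delta_I(a_I)\}$. Summing over powers of two,
$$X_I\le17G_I+17\sum_{G\ge G_I}G\,\mathbf 1\{X_I>17G\}.$$
A nonzero term has $G\le|I|$, so $(|I|,G)$ is a scale to which $I$ is relevant. The dyadic splitting and Cauchy–Schwarz give $\sum_I\sqrt{|I|}\le7(T\sum_aL_a)^{1/2}\le7A$. Therefore
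$$X\le34\big(D+256\Lambda^3\alpha T+56\Lambda^2A\big)+17\sum_{(\ell,G)}G\,n_{\ell,G}.\tag{7}$$

**Large Budgets: $\alpha T\ge\Gamma$.** By (d) and (e), each block counted by $n_{\ell,G}$ is a miss for the voter of that scale. Lemma 10 and (6) give
$$G\,n_{\ell,G}\le200\Lambda\Gamma+\Lambda V/\alpha\le201\Lambda\alpha T.$$
Substituting into (7),
$$X\le(34\cdot313+17\cdot201)\Lambda^3\alpha T<\kappa\alpha T.\tag{8}$$
By (a), a restart requires $X\ge NG=\kappa\alpha T$. So the episode lasts until round $T$.

**Small Budgets: $\alpha T<\Gamma$.** If $G\ge\alpha T$, then every $x_a\ge1$. The voter then draws all arms, and $n_{\ell,G}=0$ by (d).

So let $G<\alpha T$, and consider the auditor of this scale. It flags at most $N+1\le2N$ blocks. Also $\zeta_a\le\Lambda/x_a\le\Lambda\alpha T/G\le N$.

An auditor never promotes. Its heavy relevant blocks therefore form an initial segment of a list determined by $\omega$ alone. This list consists of the relevant blocks with $X_I\ge6G$ in the run where the auditor never opens a trial.

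Let $b_a(j)$ count the blocks of arm $a$ among the first $j$ of the list. With $\theta\doteq\alpha T/\Gamma<1$, define
$$e_a(j)\doteq\min\{3N,\ (b_a(j)-Q-\theta/x_a)_+\},\qquad Z_a\doteq\mathbf 1\{\zeta_a\le\theta/x_a\}.$$
Given $\omega$, the numbers $e_a(j)$ are fixed. The $Z_a$ are independent, with means at least $1-e^{-\theta}\ge\theta/2$.

A sum of independent $[0,1]$-valued variables with total mean $\mu$ falls below $\mu/2-\Lambda$ with probability at most $e^{-\Lambda}$. So, except with probability $Te^{-\Lambda}$, for all $j$,
$$\sum_ae_a(j)Z_a\ge\frac\theta4\sum_ae_a(j)-3N\Lambda.\tag{9}$$

Now let $j$ be the number of heavy relevant blocks actually reached, and drop it from the notation. By (f), each of these blocks is either flagged or a miss. Lemma 10 therefore gives
$$\sum_a(b_a-Q-\zeta_a)_+\le2N.$$
This has two consequences. First, $b_a-Q\le3N$, so the truncation in $e_a$ is inactive. Second, $\sum_ae_aZ_a\le2N$, so (9) gives $\sum_ae_a\le20\Lambda N/\theta$.

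By (e), $n_{\ell,G}\le\sum_ab_a$. We have $b_a=0$ when $L_a=0$, and $b_a\le\min\{2L_a,Q\}+\theta/x_a+e_a$ otherwise. Using (6),
$$G\,n_{\ell,G}\le200\Lambda\Gamma+\frac{\theta V}\alpha+\frac{20\Lambda\kappa\alpha T}\theta\le(200\Lambda+1+20\Lambda\kappa)\Gamma=O(\Lambda^4\Gamma).$$
By (7) and a union bound over the auditors, $X=O(\Lambda^6\Gamma)$ with probability $1-O(1/T)$.

**Summing over Episodes.** Initially $\sqrt T\le\alpha T\le\Gamma\le T$. So at most $\Lambda$ episodes have $\alpha T<\Gamma$. By Lemma 7 and the bound $X\le T$, each of them has expected regret $O(\Lambda^6\Gamma)$.

The next episode, if it occurs, has $\Gamma\le\alpha T\le2\Gamma$. By (8) and Lemma 7, its expected regret is $O(\Lambda^3\Gamma)$. It is the last episode except with probability $O(1/T)$, so later episodes contribute $O(1)$.

The total is $O(\Lambda^7\Gamma)$, which proves Theorem 2. ∎

## D Proof of Theorem 5

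**Part 1.** Write $\epsilon=\epsilon_{\rm ada}$. Since $H\le K$, either $\epsilon^2T/2\le K^2$ or $\epsilon^2T/2\le W(\epsilon)\le W(\epsilon/\sqrt2)$. In the second case, $\epsilon/\sqrt2\le\epsilon_{\rm orc}$.

**Part 2.** Let $\rho=\epsilon_{\rm ada}/\epsilon_{\rm orc}$, and assume $\rho>3$. Then $\epsilon_{\rm orc}<1$, so continuity of $W$ gives $w\doteq W(\epsilon_{\rm orc})=\epsilon_{\rm orc}^2T$. With $h\doteq H(\epsilon_{\rm ada})$, we have $\rho^2w\le w+Kh$, and hence
$$\rho^2w\le2Kh.\tag{10}$$
Since $w\ge K/2$, this gives $h\ge\rho^2/4>2$.

There are $h$ arms with roughness at least $h>1$ at $\epsilon_{\rm ada}$. Each has roughness at least $\rho^{1/\beta}h$ at $\epsilon_{\rm orc}$. So $w\ge h^2\rho^{1/\beta}/2$, and (10) gives $\rho^{2+1/\beta}h\le4K$. Combining this with $h\ge\rho^2/4$ yields $\rho^{4+1/\beta}\le16K$. Thus $\rho\le2K^{\beta/(4\beta+1)}$.

**Part 3.** Let $k_0=K^{2\beta/(4\beta+1)}$, $k=\lceil k_0\rceil$ and $\epsilon_1=\sqrt{kK/T}\le1$. Give $k$ arms the coefficient $\epsilon_1(\lceil\beta\rceil k)^\beta$, and give the others the coefficient $0$. Then $H(\epsilon_1)=k$, so $\epsilon_{\rm ada}\ge\epsilon_1$.

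For $\epsilon\ge2\sqrt{K/T}$ we have $\epsilon_1/\epsilon\le\sqrt{k_0}$, and therefore
$$W(\epsilon)\le K+k^2k_0^{1/(2\beta)}\le5K.$$
Hence $\epsilon_{\rm orc}\le\sqrt{5K/T}$, and
$$\epsilon_{\rm ada}/\epsilon_{\rm orc}\ge\sqrt{k_0/5}\ge\tfrac13K^{\beta/(4\beta+1)}.\qquad∎$$
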